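# Counting Flat Directions: Dimension-Free Logarithmic Regret Between Strong Convexity and Exp-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the factor $d$ in the regret of online exp-concave optimization is counting. For smooth losses, the small-loss bound $O(d\log L_\star)$ improves to $O(\log L_\star)$ under strong convexity, but this guarantee is lost once a single Hessian eigenvalue vanishes. We show that the dimension can be replaced by the number of flat directions. Suppose the Hessian of each exp-concave loss has at most $k$ eigenvalues below $\lambda$, in directions that may change from round to round and from point to point. Then regret $O(k(1+1/\lambda)\log T)$ is achievable in every dimension, and smoothness turns $\log T$ into $\log L_\star$. The dependence on $k$ and $T$ is optimal. If the flat directions are fixed within each round, the coefficient drops to $k+1/\lambda$. In general it does not: we prove that the product $k/\lambda$ is necessary, up to a factor $\sqrt{\log(e+k/\lambda)}$.

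## Introduction

In Online Convex Optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$, is shown a convex function $f_t$, and pays $f_t(x_t)$. Its regret after $T$ rounds is
$$R(T)=\sum_{t=1}^Tf_t(x_t)-L_\star,\qquad L_\star=\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

For nonnegative smooth losses, exp-concavity gives $O(d\log L_\star)$ regret (Orabona et al., 2012). Wang et al. (2020) showed that strong convexity removes the factor $d$, and their universal algorithm UFO attains both bounds without being told which applies. UFO obtains them from two surrogate losses, one curved along the gradient only and the other curved in all $d$ directions.

Now consider losses that are curved in $d-1$ directions, such as squared distances to lines. They are not strongly convex, so the guarantee falls back to $\min\{d\log L_\star,\sqrt{L_\star}\}$. Does one flat direction really cost as much as $d$ of them? We answer this question assuming only that each Hessian has at most $k$ eigenvalues below $\lambda$. There are two technical challenges:

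- The assumption is local. Since the flat directions can rotate with the point, it does not supply the global quadratic lower bound on which surrogate losses rely.
- Learning one flat direction can cost $\log T$. Paying this again whenever the flat directions change would lose the optimal rate.

To address the first, we prove that each sublevel set of the cumulative loss lies close to an affine subspace of dimension less than $6k$. To address the second, we aggregate local copies of gradient descent placed on nets of these sets, with weights that make the sizes of successive nets telescope. The resulting bounds are as follows, treating the gradient bound, diameter and exp-concavity parameter as constants.

| Flat directions | Regret | Result |
|---|---|---|
| Fixed within a round | $O((k+1/\lambda)\log T)$ | Theorem 1 |
| Moving | $O((k+k/\lambda)\log T)$ | Theorem 2 |
| Moving, efficient algorithm | $O(k^3(1+1/\lambda)\log^3T)$ | Theorem 3 |
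| Moving, any algorithm | $\Omega\big((k+\frac{k/\lambda}{\sqrt{\log(e+k/\lambda)}})\log T\big)$ | Theorem 4 |

Under smoothness, the first two hold with $L_\star$ in place of $T$. To our knowledge, no dimension-free bound better than $O(\sqrt T)$ was known for this class, even for $k=1$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\Pi^H$ for the projection onto $\mathcal X$ in $\|\cdot\|_H$. Let $g_t=\nabla f_t(x_t)$ and
$$F_t=\sum_{s\le t}f_s,\qquad L_t=\min_{\mathcal X}F_t,\qquad K_t(\epsilon)=\{x\in\mathcal X:F_t(x)\le L_t+\epsilon\}.$$
A set is $r$-separated if its pairwise distances are at least $r$.

## Related Work

Hazan et al. (2007) proved the $O(\log T)$ bound for strongly convex losses and, with the Online Newton Step (ONS), the $O(d\log T)$ bound for exp-concave ones. Universal methods adapt to unknown curvature and to easy data (van Erven and Koolen, 2016; Wang et al., 2020; Zhang et al., 2022; Yu and Zhao, 2026). Their bounds for exp-concave losses retain the factor $d$.

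One line of work allows the modulus of strong convexity to vary, or to vanish in some rounds (Hazan et al., 2008; Kamijima and Ito, 2024; Charikar et al., 2026; Asgari, 2026). In our setting it may vanish in every round. Another replaces $d$ by the rank or effective dimension of the gradients (Luo et al., 2016; Calandriello et al., 2017), whereas our gradients may be spread evenly over all directions. Garber (2019) obtains logarithmic regret without strong convexity on polytopes, under further assumptions on the data.

Several of our tools have precedents. Gaillard and Gerchinovitz (2015) run exponential weights over a coarse net with a gradient method inside each cell. Rakhlin et al. (2012) localize the comparator class over blocks of rounds. Our curvature condition resembles the $k$-uniform rotundity of Sullivan (1979), and Lemma 4 uses the classical maximal-volume argument behind Auerbach bases. Our lower bound follows a random path in a tree, as in Rakhlin et al. (2015).

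## Main Results

We begin with assumptions and an easy special case. We then treat moving flat directions, prove the lower bound, and remove the need to know the parameters.

### Preliminary

**Assumption 1.** $\mathcal X$ is compact and convex, with nonempty interior and diameter at most $D$.

**Assumption 2.** Each $f_t$ is convex and has at every $x\in\mathcal X$ a (sub)gradient $\nabla f_t(x)$ of norm at most $G$.

The next assumption is used only for small-loss bounds. It holds if $f_t$ is nonnegative and $h$-smooth on $\mathbb R^d$ (Srebro et al., 2010). We write $h=\infty$ when it is not imposed.

**Assumption 3.** $\|\nabla f_t(x)\|^2\le4hf_t(x)$ for all $t$ and all $x\in\mathcal X$, where $h>0$.

**Definition 1.** $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

**Definition 2.** Let $k\ge1$ and $\lambda>0$. A convex function $f$ is *$(k,\lambda)$-curved* if, at almost every $x\in\mathcal X$, at most $k$ eigenvalues of $\nabla^2f(x)$ are smaller than $\lambda$.

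The Hessian exists almost everywhere by Alexandrov's theorem. Taking $k=0$ would give strong convexity, and for $k=d$ the condition is empty.

For example, the squared distance to a $k$-dimensional affine subspace is $(k,2)$-curved. So is the squared group norm $(\sum_{i=1}^{k+1}\|x^{(i)}-z^{(i)}\|)^2$, whose flat directions depend on $x$. Both are exp-concave on bounded sets.

We use three standard facts. Throughout, $\beta=\frac12\min\{\frac1{4GD},\alpha\}$ and $m=6k$.

**Lemma 1** (Hazan et al., 2007, Lemma 3). Under Assumptions 1 and 2, if $f_t$ is $\alpha$-exp-concave, then for all $u\in\mathcal X$,
$$f_t(x_t)-f_t(u)\le g_t^\top(x_t-u)-\tfrac\beta2\big(g_t^\top(x_t-u)\big)^2.$$

**Lemma 2** (the ONS inequality; Hazan et al., 2007). Let $H_0\succ0$, $H_t=H_{t-1}+M_t$ with $M_t\succeq0$, and $x_{t+1}=\Pi^{H_t}[x_t-H_t^{-1}g_t]$. For all $u\in\mathcal X$,
$$\sum_t\Big(g_t^\top(x_t-u)-\tfrac12\|x_t-u\|_{M_t}^2\Big)\le\tfrac12\|x_1-u\|_{H_0}^2+\tfrac12\sum_tg_t^\top H_t^{-1}g_t.$$

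**Lemma 3** (see Orabona, 2019, Chapter 4). Let SOGD denote projected gradient descent on a convex set of diameter at most $D'$, with step size $D'/(2\sum_{s\le t}\|g_s\|^2)^{1/2}$. Its regret after any round $t$ is at most $D'(2\sum_{s\le t}\|g_s\|^2)^{1/2}$.

### Flat Directions That Are Fixed Within a Round

Suppose that after round $t$ we can find an orthogonal projection $P_t$ of rank at most $k$ such that
$$f_t(u)\ge f_t(x_t)+g_t^\top(u-x_t)+\tfrac\lambda2\|(I-P_t)(u-x_t)\|^2\quad\text{for all }u\in\mathcal X.\tag{1}$$
This holds for $(k,\lambda)$-curved quadratics. We combine ONS with the gradient-weighted curvature of Wang et al. (2020), running the update of Lemma 2 with
$$H_0=\frac{I}{\beta D^2},\qquad M_t=\frac\beta2g_tg_t^\top+\frac{\lambda\|g_t\|^2}{2G^2}(I-P_t).\tag{2}$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and the losses are $\alpha$-exp-concave and satisfy (1). Let $S_t=\sum_{s\le t}\|g_s\|^2/G^2$. Then (2) guarantees
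$$R(T)\le\frac1{2\beta}+2\Big(\frac k\beta+\frac{G^2}\lambda\Big)\ln\big(1+\beta D^2(\beta G^2+\lambda)S_T\big).$$

**Remark 1.** Under Assumption 3 we have $S_T\le4h(L_\star+R(T))/G^2$. Solving for $R(T)$ turns the logarithm into $O(\log L_\star)$ (Orabona et al., 2012, Corollary 5).

### An Algorithm for Moving Flat Directions

In general (1) fails. The following lemma replaces it.

**Lemma 4.** Suppose Assumptions 1 and 2 hold and $f_1,\dots,f_t$ are $(k,\lambda)$-curved. Let $\epsilon>0$, $u_0\in K_t(\epsilon)$ and
$$\rho=20\sqrt{\frac{m\epsilon}{\lambda t}}.$$

(a) Among any $m$ vectors in $K_t(\epsilon)-u_0$, one is within distance $\rho$ of the span of the others.

(b) $K_t(\epsilon)$ lies within distance $\rho$ of an affine subspace of dimension less than $m$.

Thus the near-optimal actions look $m$-dimensional at scales above $\rho$, and exponential weights can search them at a price proportional to $m$. Below that scale we use gradient descent. Its regret over the next $t$ rounds is $O(G\rho\sqrt t)$, which does not grow with $t$.

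An action far from optimal now may become optimal later. Algorithm 1 therefore covers every sublevel set, with coarser nets and exponentially decaying weights for the higher ones.

> **Algorithm 1: Aggregation over sublevel nets**
>
> **Input:** $k,\eta,h$. Set $\epsilon=m/\eta$. Define the clock $\nu_t=\min\{t,\,4h(L_t+\epsilon)/G^2\}$, with $\nu_t=t$ if $h=\infty$.
>
> Play any $x_1\in\mathcal X$. Then, for epochs $i=1,2,\dots$:
>
> 1. Let $a$ be the number of rounds played, $n=2^i$ and $r=\epsilon/(16G\sqrt n)$.
> 2. For each integer $\ell\ge1$, let $Z_\ell$ be a largest $\sqrt\ell\,r$-separated subset of $K_a(\ell\epsilon)$.
> 3. For each $\ell$ and $z\in Z_\ell$, start an expert with weight $(7\ell)^me^{-m\ell/2}$. It runs SOGD, with its own gradients, on $\{x\in\mathcal X:\|x-z\|\le\sqrt\ell\,r\}$.
> 4. In round $t$, play the weighted mean of the experts' actions $x_t^e$. Then multiply each weight by $\exp(-\eta f_t(x_t^e))$.
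> 5. If $\nu_t\ge n$, discard the experts and end the epoch. Otherwise return to Step 4.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, as does Assumption 3 if $h<\infty$. Let the losses be $\alpha$-exp-concave and $(k,\lambda)$-curved, and let $\eta\le\min\{\alpha,\frac1{GD},\frac{\lambda}{2^{22}G^2}\}$. Then Algorithm 1 guarantees
$$R(T)\le\frac{6k}\eta\big(13+9\log_2(1+\nu_T)\big).$$

**Remark 2.** With the largest allowed $\eta$, the bound is $O\big(k(\frac1\alpha+GD+\frac{G^2}\lambda)\log T\big)$, and under Assumption 3 it holds with $L_\star$ in place of $T$. It does not depend on $d$. We have not optimized the constants.

### An Efficient Algorithm

We do not know how to build the nets of Algorithm 1 efficiently. Algorithm 2 instead discovers the subspace of Lemma 4 as it is needed. Each round requires a constant number of convex programs, which we treat as solved exactly, and polynomial-time linear algebra.

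We may assume $\lambda\le G/D$, since lowering $\lambda$ to this value adds at most $GD\le1/\beta$ to $G^2/\lambda$.

> **Algorithm 2: ONS with a lazily built subspace**
>
> **Input:** $k,\lambda,\beta,T$. Set $\Lambda=\log_2(2T)$ and $\epsilon=4m^2\Lambda^2/\beta+10^4m^3\Lambda^2G^2/\lambda$.
>
> Play any $x_1\in\mathcal X$. Then repeat the following stage:
>
> 1. Let $a$ be the number of rounds played, $K=K_a(\epsilon)$, $u_0\in\arg\min_{\mathcal X}F_a$, $\rho=20\sqrt{m\epsilon/(\lambda a)}$ and $\mathcal V=\emptyset$.
> 2. Begin a pass. With $E=\operatorname{span}\mathcal V$, restart the update of Lemma 2 at $u_0$, using $H_0=\frac{I}{\beta D^2}+\frac{G\sqrt a}\rho(I-P_E)$ and $M_t=\beta g_tg_t^\top$.
> 3. Play round $t$. If $t=2a$ or $\min_KF_t>L_t$, end the stage.
> 4. Let $w$ minimize the total loss of this pass over $K$. If $\operatorname{dist}(w-u_0,E)\le2\rho$, go to Step 3.
> 5. Add $w-u_0$ to $\mathcal V$. If $|\mathcal V|=m$, remove a vector within distance $\rho$ of the span of the others. Go to Step 2.

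Here $P_E$ is the orthogonal projection onto $E$. The removal in Step 5 is possible by Lemma 4(a).

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and the losses are $\alpha$-exp-concave and $(k,\lambda)$-curved. Then Algorithm 2 guarantees
$$R(T)\le\epsilon\Lambda=O\Big(\Big(\frac{k^2}\beta+\frac{k^3G^2}\lambda\Big)\log^3T\Big).$$

### The Price of Moving Flat Directions

Theorem 1 adds $k$ and $1/\lambda$, while Theorem 2 multiplies them. The next theorem shows that this difference belongs to the problem itself.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For all $k\ge1$, $\lambda>0$ and $T$, there are a domain with $D=1$ and a distribution over sequences of $\frac19$-exp-concave, $(k,\lambda)$-curved losses with $G=3$, on which every learner has
$$\mathbb E\,R(T)\ge c\left(k+\frac{k/\lambda}{\sqrt{\ln(e+k/\lambda)}}\right)\ln T-C_{k,\lambda},$$
where $C_{k,\lambda}$ does not depend on $T$.

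**Remark 3.** For fixed $\lambda$, the dimension-free minimax regret is therefore $\Theta(k\log T)$ as $T\to\infty$. For $\lambda=1/k$, the coefficient of $\log T$ is $O(k)$ under (1), but lies between $\Omega(k^2/\sqrt{\log k})$ and $O(k^2)$ in general. The hard instances have dimension exponential in $k/\lambda$, times $\log T$.

### A Universal Algorithm

Algorithm 1 can be added to UFO as a fourth type of expert.

**Corollary 1.** There is an algorithm that knows only $G$, $D$ and $T$ and keeps the guarantees of UFO up to constants. For every $(k,\lambda,\alpha,h)$ satisfying the hypotheses of Theorem 2, it also attains that theorem's bound, up to a constant factor and an additive term independent of $T$, $L_\star$ and $d$.

## Conclusion and Future Work

We have shown that the factor $d$ in exp-concave regret can be replaced by the number of flat directions, even when they vary with the round and the point. Variation across rounds costs only a constant factor, while variation across points can multiply the price of weak curvature by almost $k$.

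Two questions remain open. Theorems 2 and 4 differ by a factor of at most $O(\sqrt{\ln(e+k/\lambda)})$, and our efficient algorithm does not attain the optimal rate. Note also that both algorithms use the revealed functions, whereas UFO needs only one gradient per round.

## References

Asgari, K. 2026. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.

Calandriello, D.; Lazaric, A.; and Valko, M. 2017. Second-order kernel online convex optimization with adaptive sketching. *ICML*.

Charikar, M.; Pabbaraju, C.; and Tewari, A. 2026. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948.

Gaillard, P., and Gerchinovitz, S. 2015. A chaining algorithm for online nonparametric regression. *COLT*.

Garber, D. 2019. Logarithmic regret for online gradient descent beyond strong convexity. *AISTATS*.

Hazan, E.; Agarwal, A.; and Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.

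Hazan, E.; Rakhlin, A.; and Bartlett, P. 2008. Adaptive online gradient descent. *NIPS 20*.

Kamijima, T., and Ito, S. 2024. Contaminated online convex optimization. arXiv preprint.

Luo, H.; Agarwal, A.; Cesa-Bianchi, N.; and Langford, J. 2016. Efficient second order online learning by sketching. *NIPS*.

Orabona, F. 2019. A modern introduction to online learning. arXiv:1912.13213.

Orabona, F.; Cesa-Bianchi, N.; and Gentile, C. 2012. Beyond logarithmic bounds in online learning. *AISTATS*.

Rakhlin, A.; Shamir, O.; and Sridharan, K. 2012. Relax and localize: From value to algorithms. arXiv:1204.0870.

Rakhlin, A.; Sridharan, K.; and Tewari, A. 2015. Online learning via sequential complexities. *JMLR* 16.

Srebro, N.; Sridharan, K.; and Tewari, A. 2010. Smoothness, low noise and fast rates. *NIPS*.

Sullivan, F. 1979. A generalization of uniformly rotund Banach spaces. *Canadian Journal of Mathematics* 31.

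van Erven, T., and Koolen, W. 2016. MetaGrad: Multiple learning rates in online learning. *NIPS*.

Vovk, V. 2001. Competitive on-line statistics. *International Statistical Review* 69.

Wang, G.; Lu, S.; Hu, Y.; and Zhang, L. 2020. Adapting to smoothness: A more universal algorithm for online convex optimization. *AAAI*.

Yu, H., and Zhao, P. 2026. A simple and unified method for gradient-variation regret. arXiv:2610.26473.

Zhang, L.; Wang, G.; Yi, J.; and Yang, T. 2022. A simple yet universal strategy for online convex optimization. *ICML*.

## Proof of Main Theorems

### Proof of Theorem 1

Let $\mu=1/(\beta D^2)$ and $q=\min\{2k,d\}$. Averaging (1) with Lemma 1 and applying Lemma 2 gives
$$R(T)\le\frac1{2\beta}+\frac12\sum_tg_t^\top H_t^{-1}g_t.$$

The matrix $\sum_{s\le t}\|g_s\|^2P_s/G^2$ has trace at most $kS_t$, so at most $2k$ of its eigenvalues exceed $S_t/2$. Hence all but the $q$ smallest eigenvalues of $H_t$ are at least $\mu+\lambda S_t/4$. Let the columns of $V$ be orthonormal eigenvectors for those $q$ eigenvalues. Then
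$$g_t^\top H_t^{-1}g_t\le b_t+\frac{G^2(S_t-S_{t-1})}{\mu+\lambda S_t/4},\qquad b_t=g_t^\top V(V^\top H_tV)^{-1}V^\top g_t.$$
The second terms sum to at most $\frac{4G^2}\lambda\ln(1+\frac{\lambda S_T}{4\mu})$.

Let $\Phi(H)$ be the sum of the logarithms of the $q$ smallest eigenvalues of $H$. By Cauchy interlacing and $H_{t-1}\preceq H_t-\frac\beta2g_tg_t^\top$,
$$\Phi(H_{t-1})\le\ln\det(V^\top H_{t-1}V)\le\Phi(H_t)+\ln\big(1-\tfrac\beta2b_t\big)\le\Phi(H_t)-\tfrac\beta2b_t.$$
Since $H_T\preceq(\mu+(\beta G^2+\lambda)S_T)I$, we get $\sum_tb_t\le\frac{4k}\beta\ln(1+(\beta G^2+\lambda)S_T/\mu)$. Adding the two sums proves the theorem. ∎

### Proof of Theorem 2

Fix epoch $i$, with rounds $a+1,\dots,b$, and write $N_i=|Z_1|$.

**Counting separated points.** The stopping rule gives $a\ge n/2$. By Lemma 4(b), the set $K_a(\ell\epsilon)$ lies within distance
$$20\sqrt{\frac{m\ell\epsilon}{\lambda a}}\le20\epsilon\sqrt{\frac{2\ell\eta}{\lambda n}}\le\frac{\sqrt\ell\,r}4$$
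of an affine subspace of dimension less than $m$. The projections of the points of $Z_\ell$ onto this subspace are therefore $\sqrt\ell\,r/2$-separated. Comparing volumes in the subspace gives, for every ball $B$ of radius $s$,
$$|Z_\ell\cap B|\le\Big(1+\frac{4s}{\sqrt\ell\,r}\Big)^m.\tag{3}$$

**The initial weight.** Take a maximal $\ell r$-separated subset of $K_a(\ell\epsilon)$ and shrink it by the factor $\ell$ toward a minimizer of $F_a$. By convexity this gives an $r$-separated subset of $K_a(\epsilon)$, so it has at most $N_i$ points. Thus $N_i$ balls of radius $\ell r$ cover $K_a(\ell\epsilon)$, and (3) gives $|Z_\ell|\le N_i(5\ell)^m$. The total initial weight satisfies
$$W_{\rm start}\le N_i\sum_{\ell\ge1}\big(35\ell^2e^{-\ell/2}\big)^m\le N_i\Big(35\sum_{\ell\ge1}\ell^2e^{-\ell/2}\Big)^m\le600^mN_i.\tag{4}$$

**The final weight.** We need the following bound for a single expert.

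**Lemma 5.** If $u\in K_b(\epsilon)$ and $\|u-z\|\le\sqrt\ell\,r$, then the regret of expert $(\ell,z)$ against $u$ in this epoch is at most $\ell\epsilon/2$.

Let $Z'\subseteq K_b(\epsilon)$ be the set $Z_1$ of the next epoch. For the last epoch, let $Z'$ consist of one minimizer of $F_T$, and put $N_{i+1}=1$.

For each $u\in Z'$, choose $\ell\ge1$ with $(\ell-1)\epsilon\le F_a(u)-L_a\le\ell\epsilon$. By maximality, some $z\in Z_\ell$ is within distance $\sqrt\ell\,r$ of $u$. Assign $u$ to the expert $(\ell,z)$. By Lemma 5, this expert's loss in the epoch is at most
$$F_b(u)-F_a(u)+\ell\epsilon/2\le L_b-L_a+2\epsilon-\ell\epsilon/2.$$
Since $\eta\epsilon=m$, its final weight is at least $(7\ell)^me^{-2m-\eta(L_b-L_a)}$.

Applying (3) to the next epoch, whose radius is $r/\sqrt2$, shows that at most $(1+4\sqrt{2\ell})^m\le(7\ell)^m$ points are assigned to this expert. For the last epoch this is trivial. Hence
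$$W_{\rm end}\ge N_{i+1}\,e^{-2m-\eta(L_b-L_a)}.\tag{5}$$

**Summing over epochs.** As $\eta\le\alpha$, Jensen's inequality gives $W_{\rm end}\le W_{\rm start}\exp(-\eta\sum_{t=a+1}^bf_t(x_t))$. Together with (4) and (5), this yields
$$\sum_{t=a+1}^bf_t(x_t)-(L_b-L_a)\le9\epsilon+\frac{\ln N_i-\ln N_{i+1}}\eta.$$

The regret is the sum of the left-hand sides, plus $f_1(x_1)-L_1\le GD\le\epsilon/6$. By (3) with $s=D$, we have $N_1\le17^m$, so $\eta^{-1}\ln N_1\le3\epsilon$. The clock is nondecreasing, so there are at most $1+\log_2(1+\nu_T)$ epochs. Summing completes the proof. ∎

### Proof of Theorem 3

**One pass.** A pass has at most $a$ rounds. Set aside its last round, which adds at most $GD$ to the regret. By Step 4, the best action $w\in K$ for the remaining rounds is within $2\rho$ of $u_0+E$. So
$$\tfrac12\|w-u_0\|_{H_0}^2\le\tfrac1{2\beta}+2G\rho\sqrt a.$$

Next, $\beta g_t^\top H_t^{-1}g_t\le\ln(\det H_t/\det H_{t-1})$. The determinant of the final matrix is at most the product of the determinants of its blocks on $E$ and $E^\perp$ (Fischer's inequality). Using $\ln\det(I+A)\le\operatorname{tr}A$ on $E^\perp$, we obtain
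$$\sum_tg_t^\top H_t^{-1}g_t\le\frac m\beta\ln(1+T)+G\rho\sqrt a.$$
By Lemmas 1 and 2, the regret of the pass against $K$ is at most $m\Lambda/\beta+50G\sqrt{m\epsilon/\lambda}$.

**One stage.** Consider the volume of the parallelepiped spanned by $\mathcal V$, divided by $\rho^{|\mathcal V|}$. It starts at $1$. Each addition at least doubles it, and a removal does not decrease it.

Since $\epsilon\ge GD$ and $\lambda\le G/D$, we have $D/\rho\le\sqrt T$, so this quantity never exceeds $T^{m/2}$. A stage therefore has at most $m\Lambda$ passes. By the choice of $\epsilon$, its regret against $K$ is at most $3\epsilon/4$. Note also that $GD\le\epsilon/4$.

**All stages.** A stage with rounds $a+1,\dots,b$ contributes $\sum_{t=a+1}^bf_t(x_t)-(L_b-L_a)$ to $R(T)$. Let $u$ minimize $F_b$ over $K$.

If $F_b(u)=L_b$, then $L_b-L_a\ge F_b(u)-F_a(u)$, so the contribution is at most $3\epsilon/4$. Such a stage either doubles the time or is the last one, so there are at most $\Lambda$ of them.

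Suppose instead that $F_b(u)>L_b$. Then $F_a(u)=L_a+\epsilon$, because otherwise $u$ would be a local, and hence global, minimizer of $F_b$ on $\mathcal X$. Also $\min_KF_{b-1}=L_{b-1}$, which gives
$$L_b\ge\min_KF_{b-1}+\min_{\mathcal X}f_b\ge F_b(u)-GD.$$
Hence $L_b-L_a\ge\sum_{t=a+1}^bf_t(u)+\epsilon-GD$, and the contribution is at most $0$.

Adding the first round, $R(T)\le GD+3\epsilon\Lambda/4\le\epsilon\Lambda$. ∎

### Proof of Theorem 4

We prove the two terms separately and use whichever instance gives the larger bound. Let $\phi(y)=y+y^2/8$. On $[-1,2]$ we have $\frac34\le\phi'\le\frac32$ and $\phi''\ge\frac19(\phi')^2$. So $\phi\circ\psi$ is $\frac19$-exp-concave for every convex $\psi$ with values in $[-1,2]$.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We use Khintchine's inequality $\mathbb E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$. In both constructions $j_0$ depends only on $k$ and $\lambda$, and we may assume that $T$ is large.

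**The term $k$.** This is the familiar $\Omega(d\log T)$ bound (cf. Vovk, 2001) with $d=k$, where Definition 2 is empty. Let $\mathcal X=[-2^{1-j_0},2^{1-j_0}]^k$, with $j_0$ large enough that the diameter is at most $1$. Start with $z=0$.

For $j=j_0,\dots,\lfloor\log_4(T/2k)\rfloor$ and each coordinate $i$, play a block of $4^j$ losses $\phi(\sigma_t(x_i-z_i)/2)$. Then move $z_i$ by $2^{-j}$ against the sign of the block's sum. Any remaining losses are zero.

Let $u$ be the final value of $z$. During a block, $|u_i-z_i|\le2^{1-j}$, and later moves are independent of that block's signs. So the expected loss of $u$ per block is at most $-\frac1{2\sqrt2}+\frac18\le-\frac18$. The learner's expected loss is nonnegative because $\phi(y)\ge y$. Thus $\mathbb E R(T)\ge\frac k8\log_4T-C_{k,\lambda}$.

**The term $k/\lambda$.** If $k/\lambda<2^{14}$, the first term already suffices. Otherwise, let $N$ be the largest integer with $N\sqrt{1+\ln N}\le2^{-14}k/\lambda$, and put $\kappa=\sqrt{1+\ln N}$.

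Consider the complete binary tree of depth $N$, where node $v$ has children $v0$ and $v1$. Let $\Delta$ be the set of unit flows from the root. These are the nonnegative vectors $p$, indexed by the non-root nodes, with $p_0+p_1=1$ and $p_v=p_{v0}+p_{v1}$ at internal nodes. In particular, $\sum_vp_v=N$.

The key step is to construct a function on $\Delta$ that has few flat directions and yet a small range.

**Lemma 6.** For every $\tau>0$ there is a smooth convex function $Q_\tau$ on $\Delta$ such that:

(a) $0\le Q_\tau\le50\tau N\kappa$.

(b) At each point, $\xi^\top\nabla^2Q_\tau\,\xi\ge\|\xi\|^2$ for all $\xi$ in a subspace of codimension at most $2/\tau$.

(c) $Q_\tau$ and $\|\nabla Q_\tau\|$ are bounded by a constant depending only on $N$.

Let $J=\lfloor\log_4(T/2N)\rfloor$ and $\mathcal X=\prod_{j=j_0}^J2^{-j}\Delta$, and write $x^{(j)}$ for the components of $x$. We regard $\mathcal X$ as a subset of its affine hull. Restricting to the hull increases neither gradient norms nor codimensions.

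Epoch $j$ walks down the $j$-th tree in $N$ blocks of $4^j$ rounds. In a block at node $v$, set
$$\psi_t(x)=\tfrac12\sigma_t\big(x^{(j)}_{v0}-x^{(j)}_{v1}\big).$$
After the block, move to $v0$ if its signs have a nonpositive sum, and to $v1$ otherwise. Let $u^{(j)}$ be $2^{-j}$ times the indicator of the resulting path. With $\tau=4/k$, the losses in epoch $j$ are $f_t=\phi(\psi_t+U_j)$, where
$$U_j(x)=\lambda\sum_{i<j}\|x^{(i)}-u^{(i)}\|^2+2\lambda\sum_{i\ge j}4^{-i}\,Q_{2^{i-j}\tau}\big(2^ix^{(i)}\big).$$
Any remaining rounds use $\phi(U_{J+1})$, which is nonnegative and vanishes at $u$.

*The losses are admissible.* By Lemma 6(c), we can choose $j_0$ independently of $T$ so that $\|x\|\le\frac12$, $0\le U_j\le1$ and $\|\nabla U_j\|\le1$ on $\mathcal X$. Then $f_t$ is $\frac19$-exp-concave and $\|\nabla f_t\|\le3$.

Moreover, $\nabla^2f_t\succeq\frac12\nabla^2U_j$. By Lemma 6(b), this quadratic form is at least $\lambda\|\xi\|^2$ on a subspace of codimension at most $\sum_{i\ge j}2/(2^{i-j}\tau)\le k$. By the Courant–Fischer theorem, $f_t$ is $(k,\lambda)$-curved.

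*The regret is large.* The learner has $\mathbb Ef_t(x_t)\ge\mathbb E\psi_t(x_t)=0$. For the comparator, Lemma 6(a) gives
$$U_j(u)\le100\lambda\tau N\kappa\sum_{i\ge j}4^{-i}2^{i-j}\le\frac{800\lambda N\kappa}k\,4^{-j}\le\frac{4^{-j}}{16}.$$
We have $\phi(y+w)\le y+y^2/4+2w$ for $w\in[0,1]$, and $|\psi_t(u)|=2^{-j-1}$. The sum of $\psi_t(u)$ over a block equals $-2^{-j-1}|\sum_t\sigma_t|$. So the expected loss of $u$ per block is at most
$$-\frac1{2\sqrt2}+\frac1{16}+\frac18\le-\frac18.$$
There are $N(J-j_0+1)$ blocks, so $\mathbb ER(T)\ge\frac N8\log_4T-C_{k,\lambda}$. Finally, $N=\Omega\big((k/\lambda)/\sqrt{\ln(e+k/\lambda)}\big)$. ∎

### Proof of Corollary 1

Halve the prior weights of UFO's experts. Add a copy of Algorithm 1 for each triple
$$k=2^i,\qquad\eta=\frac{2^{-j}}{GD},\qquad h\in\{2^lG/D,\ \infty\}\qquad(i,j,l\ge0),$$
with fixed positive priors $\pi_e$ summing to $\frac12$. Give each copy the meta learning rate $\eta'=\eta/16$ and UFO's exp-concave surrogate
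$$\ell_t^{\eta'}(x)=-\eta'g_t^\top(x_t-x)+\big(\eta'g_t^\top(x_t-x)\big)^2.$$

The meta-algorithm guarantees $-\sum_t\ell_t^{\eta'}(x_t^e)\le\ln(1/\pi_e)$, however the experts choose their actions in $\mathcal X$ (van Erven and Koolen, 2016; Wang et al., 2020, proof of Lemma 11). The corresponding bounds for the original experts increase by $\ln2$.

Round $k$ and $h$ up to the grid, and round the largest allowed $\eta$ down. For the resulting copy $\eta'\le\beta/2$, so Lemma 1 gives
$$\sum_t\big(f_t(x_t)-f_t(x_t^e)\big)\le\frac{16\ln(1/\pi_e)}{\eta}.$$
Adding the bound of Theorem 2 proves the claim. ∎

## Proof of Lemmas

### Proof of Lemma 4

(a) Suppose that $v_1,\dots,v_m\in K_t(\epsilon)-u_0$ are each at distance more than $\rho$ from the span of the others.

We first claim that, for any subspace $E$ of dimension at most $k$, the set $A=\{j:\operatorname{dist}(v_j,E)<\rho/2\}$ has at most $2k$ elements. Let $W=\operatorname{span}\{v_j:j\in A\}$, and let $(v_j^*)_{j\in A}$ be the dual basis in $W$. Then $\|v_j^*\|\le1/\rho$ and $P_W=\sum_{j\in A}v_jv_j^{*\top}$. Hence
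$$|A|=\operatorname{tr}(P_EP_W)+\sum_{j\in A}v_j^{*\top}(I-P_E)v_j\le k+\frac{|A|}2,$$
which proves the claim.

Take $E$ to be the span of the eigenvectors of $\nabla^2f_s(x)$ with eigenvalue below $\lambda$. Wherever the condition of Definition 2 holds, we get
$$v_j^\top\nabla^2f_s(x)\,v_j\ge\lambda\rho^2/4\quad\text{for all but at most }2k\text{ indices }j.\tag{6}$$

Assume for now that the losses are $C^2$, and define
$$\varphi(y)=F_t\Big(u_0+\frac1{4m}\sum_j(2+y_j)v_j\Big),\qquad y\in[-2,2]^m.$$
The argument of $F_t$ lies in $K_t(\epsilon)$, so $\varphi$ varies by at most $\epsilon$. Let $Y$ be uniform on $[-1,1]^m$. Convexity and integration by parts in each coordinate give
$$\epsilon\ge\mathbb E[\varphi(2Y)-\varphi(Y)]\ge\mathbb E[Y^\top\nabla\varphi(Y)]\ge\mathbb E\sum_j\frac{1-Y_j^2}2\,\partial_{jj}\varphi(Y).\tag{7}$$
The weights $(1-Y_j^2)/2$ lie in $[0,\frac12]$ and have mean $\frac13$. Applying (6) to each $f_s$, we obtain
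$$\epsilon\ge\frac t{16m^2}\cdot\frac{\lambda\rho^2}4\Big(\frac m3-k\Big)=\frac{t\lambda\rho^2}{384m}=\frac{400}{384}\,\epsilon,$$
a contradiction.

For general losses, first apply the map $x\mapsto(1-\gamma)x+\gamma z$ to the parallelepiped, where $z\in\operatorname{int}\mathcal X$ and $\gamma>0$ is small. By Fubini's theorem, we can choose $z$ so that (6) holds at almost every point of the image. Inequality (7) remains valid with $\epsilon+2\gamma tGD$ on the left, because the second-derivative measure of a convex function of one variable dominates its pointwise second derivative. The lower bound is multiplied by $(1-\gamma)^2$. Letting $\gamma\to0$ gives the same contradiction.

(b) If $K_t(\epsilon)-u_0$ spans a space of dimension less than $m$, there is nothing to prove. Otherwise, choose $m$ of its vectors spanning a parallelepiped of maximal volume. By (a), one of them is within $\rho$ of the span $E$ of the others. A vector of $K_t(\epsilon)-u_0$ farther than $\rho$ from $E$ could replace it and increase the volume. So $K_t(\epsilon)$ lies within $\rho$ of $u_0+E$. ∎

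### Proof of Lemma 5

Let $\Sigma$ be the sum of the expert's squared gradient norms in the epoch. By Lemma 3, its regret is at most $r\sqrt{8\ell\Sigma}$. It suffices to show $\Sigma\le6\ell G^2n$, since the regret is then at most $\sqrt{48}\,\ell\epsilon/16\le\ell\epsilon/2$. This is immediate if $b-a\le n$.

Otherwise $b-1\ge n$, and the epoch did not end at round $b-1$. So $h<\infty$ and
$$4h(L_{b-1}+\epsilon)<G^2n.$$
Since $L_b\le L_{b-1}+f_b(u)+GD$ and $F_b(u)\le L_b+\epsilon$, we have $F_{b-1}(u)\le L_{b-1}+2\epsilon$.

Let $\Sigma'$ be the sum $\Sigma$ without its last term. Assumption 3, the nonnegativity of the losses and Lemma 3 give
$$\Sigma'\le4h\Big(F_{b-1}(u)+r\sqrt{8\ell\Sigma'}\Big)\le2G^2n+\sqrt{\frac{\ell G^2n\,\Sigma'}{32}}\le2G^2n+\frac{\Sigma'}2+\frac{\ell G^2n}{64}.$$
Thus $\Sigma\le\Sigma'+G^2\le(5+\ell/32)G^2n\le6\ell G^2n$. ∎

### Proof of Lemma 6

For $y,z\ge0$, let
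$$\Gamma(y,z)=\frac{z^2}{z+2-e^{-y}}.$$
The function $(A,z)\mapsto z^2/(z+A)$ is jointly convex, and its derivative in $A$ is $-z^2/(z+A)^2$. Substituting $A=2-e^{-y}\in[1,2]$, the chain rule gives
$$\nabla^2\Gamma(y,z)\succeq\frac{z^2e^{-y}}{(z+2)^2}\operatorname{diag}(1,0).\tag{8}$$
So $\Gamma$ is convex, and the coefficient in (8) is at least $\frac1{9e}\ge\frac1{25}$ when $y\le1\le z$. Also, $\partial_{zz}\Gamma(0,z)=2/(1+z)^3\ge\frac14$ when $z\le1$.

Let $\theta=\kappa\tau\ge\tau$. Write $|v|$ for the depth of $v$, and $w\prec v$ if $w$ is a proper ancestor of $v$ other than the root. Define the convex function
$$Q_\tau(p)=25\,\theta^2\sum_v\Gamma\Big(0,\frac{p_v}\theta\Big)+25\,\tau^2\sum_{w\prec v}\frac1{|v|-|w|}\,\Gamma\Big(\frac{p_w-p_v}\tau,\frac{p_v}\theta\Big).$$

(a) We have $0\le\Gamma\le z$ and $\sum_vp_v=N$. For each $v$, the sum of $1/(|v|-|w|)$ over $w\prec v$ is at most $\kappa^2$. Hence
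$$0\le Q_\tau\le25N(\theta+\tau^2\kappa^2/\theta)=50\tau N\kappa.$$

(b) Fix $p$. Call $v$ *heavy* if $p_v\ge\theta$, and give it the label $\lfloor p_v/\tau\rfloor\ge1$. The labels of the heavy children of a node sum to at most its own label, so at most one child shares that label. Linking each heavy node to such a child partitions the heavy nodes into vertical paths.

We claim that the subtree of a heavy node with label $j$ meets at most $2j-1$ paths. Follow the node's path to its lower end. The heavy children there have labels smaller than $j$, with sum at most $j$. By induction on $j$, the count is at most $1$, $2j-2$ or $2j-1$, according to whether there are zero, one or two such children. Applying the claim at depth one shows that there are at most $2/\tau$ paths in total.

Consider the subspace on which $\sum_{v\in I}\xi_v=0$ for every path $I$. Its codimension is at most $2/\tau$. For $\xi$ in this subspace:

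- Each node $v$ that is not heavy contributes at least $\xi_v^2$ to $\xi^\top\nabla^2Q_\tau\,\xi$ through the first sum.
- If $w\prec v$ lie on the same path $I$, then $p_w-p_v\le\tau$, $p_v\ge\theta$ and $|v|-|w|\le|I|$. By (8), the path contributes through the second sum at least
$$\frac1{|I|}\sum_{\substack{w\prec v\\ w,v\in I}}(\xi_w-\xi_v)^2=\sum_{v\in I}\xi_v^2.$$

All other terms are convex, so $\xi^\top\nabla^2Q_\tau\,\xi\ge\|\xi\|^2$.

(c) We have $\Gamma\le z^2$, $|\partial_y\Gamma|\le z$ and $|\partial_z\Gamma|\le2z$. Since $\tau\le\theta$ and $p_v\le1$, each term of $Q_\tau$ and its gradient are bounded by an absolute constant. The number of terms depends only on $N$. ∎
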